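\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\begin{document}

\title{A Short Proof of Multi-Attribute Graph Recovery with Sparse-Group Non-Convex Penalties}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit Tugnait's guarantees for learning a multi-attribute Gaussian graph with sparse-group lasso, log-sum or SCAD penalties. The main theorem there gives a blockwise error bound and graph recovery under irrepresentability conditions. Its proof uses a primal-dual witness, two series bounds on a Taylor remainder, and Brouwer's fixed point theorem. We give a self-contained proof that needs none of these. We write the optimality condition of an auxiliary problem as an exact, positive definite linear equation for the error. One linear inequality and one inner product then give both the error bound and the support. The conclusions hold with the original constants, for a smaller sample size, and at a local minimizer rather than only a stationary point. The same equation gives a short proof of the companion Frobenius norm bound, whose printed statement needs two corrections.
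\end{abstract}

\begin{IEEEkeywords}
Multi-attribute graphs, precision matrix, support recovery, irrepresentability, non-convex penalties, resolvent identity.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{T}{he} zeros of the precision matrix of a Gaussian vector mark the pairs of variables that are conditionally independent. When every node of a graph carries a vector of attributes, a missing edge corresponds to a whole block of zeros \cite{Kolar}. Tugnait \cite{Tugnait} estimates such a graph by penalizing both the entries and the blocks of the precision matrix. The penalty is the lasso, the log-sum function \cite{Candes}, or the smoothly clipped absolute deviation (SCAD) function \cite{FanLi}.

The theory in \cite{Tugnait} rests on two results. Theorem 4 there, which we regard as the main one, establishes a blockwise error bound and graph recovery without thresholding, under irrepresentability conditions. Theorem 1 there bounds the Frobenius error without those conditions. The other three theorems are brief deductions from these two. Our aim is to prove the two basic results by a simpler route.

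\subsection{Related Work}
The proof of \cite[Theorem 4]{Tugnait} adapts the primal-dual witness method of \cite{Wainwright, Ravikumar}, in the block form of \cite{Kolar}. One solves the problem on the true support, bounds the remainder of the matrix inverse by a Neumann series, locates the restricted solution by Brouwer's theorem, and verifies dual feasibility. The recent extensions to atomic norms \cite{Graczyk} and to latent variable models \cite{Peng} also use a witness and a fixed point argument. Witnesses for non-convex element-wise penalties are developed in \cite{Loh17}. The proof of \cite[Theorem 1]{Tugnait} compares objective values on a sphere, following \cite{Rothman}, and treats SCAD separately; see also \cite{Lam, Tugnait26}.

Several of our ingredients are known. The resolvent identity is classical, and an exact linearization through an averaged Hessian appears in \cite{Loh17}. The entrywise closeness of the inverse estimate to the sample covariance is the dual constraint of \cite{Banerjee}. For the lasso in linear regression, false positives are excluded in \cite[Ch.~7]{Buhlmann} by pairing the optimality condition with the off-support coefficients. Step 3 of our main proof adapts that idea. Freezing the slopes of the penalty is the local linear approximation of \cite{Zou}. For the Frobenius bound we keep the localization of \cite{Rothman} and test a first-order condition against the error, as in \cite{Loh15}.

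\subsection{Our Contributions}
We prove \cite[Theorem 4]{Tugnait} in full, as Theorem 2 below. The witness proof needs a fixed point theorem because its remainder bound is quadratic in the unknown error. We do not restrict the support. Instead we replace the penalty off the true support by a slightly weakened sparse-group lasso. The optimality condition then controls \emph{every} block of the inverse estimate in advance, and the error inequality becomes linear. We have not seen this argument used for log-determinant estimators. It also yields a local minimizer, and it replaces three sample size thresholds by a single one below their maximum.

We also prove \cite[Theorem 1]{Tugnait}, as Theorem 1 below, with one computation for all three penalties. Its printed statement differs in two places from what the proof in \cite{Tugnait} uses. We cover the version that proof uses, and show by examples that the literal version is false.

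\subsection{Outline}
Secs.~\ref{SM} and \ref{PLL} fix the model and the estimator. Sec.~\ref{OPT} derives the two equations on which the proofs rest. The theorems are stated in Sec.~\ref{TA} and proved in Appendices \ref{appA} and \ref{appB}. Appendix \ref{appC} contains the two examples.

\subsection{Notation}
We write $\|V\|$ and $\|V\|_F$ for the spectral and Frobenius norms, $\phi_{\min}(V)$ for the least eigenvalue, and $\langle U,V\rangle={\rm tr}(U^\top V)$. Also $\|V\|_1=\sum_{i,j}|V_{ij}|$, $\|V\|_\infty=\max_{i,j}|V_{ij}|$ and $\|V\|_{1,\infty}=\max_i\sum_j|V_{ij}|$. An $mp\times mp$ matrix $V$ is partitioned into $m\times m$ blocks $V^{(k\ell)}$. As in \cite{Kolar}, $\mathcal C(\cdot)$ replaces each block of a partitioned matrix by its Frobenius norm, and we abbreviate
\[
 \|V\|_b=\|\mathcal C(V)\|_\infty=\max_{k,\ell}\|V^{(k\ell)}\|_F .
\]
If $g$ is a set of entries or blocks, $V_g$ is the matrix equal to $V$ on $g$ and to zero elsewhere. We say that $V$ is supported on $g$ if $V=V_g$.

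\section{System Model}\label{SM}
There are $p\ge2$ nodes with $m\ge1$ attributes each. The data $x(1),\dots,x(n)\in\mathbb R^{mp}$ are i.i.d.\ zero-mean Gaussian with covariance $\Sigma^*\succ0$ and precision matrix $\Omega^*=(\Sigma^*)^{-1}$. Put
\[
 \mathcal E^*=\{(k,\ell):k\ne\ell,\ (\Omega^*)^{(k\ell)}\ne0\},\qquad
 S=\mathcal E^*\cup\{(k,k):1\le k\le p\}.
\]
Let $s\ge|\mathcal E^*|$, so that $|S|\le s+p$ as in \cite{Tugnait}. Let $d$ be the largest number of blocks of $S$ in a block row. All these quantities may vary with $n$. The sample covariance and its error are
\[
 \hat\Sigma=\frac1n\sum_{t=1}^n x(t)x(t)^\top,\qquad W=\hat\Sigma-\Sigma^* .
\]

\section{Penalized Negative Log-Likelihood}\label{PLL}
Fix $\alpha\in[0,1]$ and $\lambda>0$. A \emph{group} $g$ is either one off-diagonal entry, with weight $w_g=\alpha$, or one off-diagonal block, with weight $w_g=(1-\alpha)m$. The objective of \cite{Tugnait}, defined for symmetric $\Omega\succ0$, is $\bar{\mathcal L}=\mathcal L+P$, where
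\begin{equation}\label{obj}
 \mathcal L(\Omega)=-\ln\det\Omega+\langle\hat\Sigma,\Omega\rangle,\qquad
 P(\Omega)=\sum_g w_g\,\rho(\|\Omega_g\|_F).
\end{equation}
Here $\rho(0)=0$ and, for $t\ge0$,
\[
 \rho'(t)=\begin{cases}
 \lambda & \text{lasso},\\
 \lambda\epsilon/(\epsilon+t) & \text{log-sum, with }\epsilon>0,\\
 \min\{\lambda,\ (a\lambda-t)_+/(a-1)\} & \text{SCAD, with }a>2 .
 \end{cases}
\]
In each case
\begin{equation}\label{rho}
 \rho\in C^1[0,\infty),\qquad \rho(0)=0,\qquad 0\le\rho'\le\lambda=\rho'(0).
\end{equation}
Every group lies inside $S$ or inside $S^c$, so $P(\Omega)=P(\Omega_S)+P(\Omega_{S^c})$. We will also use the sparse-group lasso norm
\[
 J(V)=\alpha\|V\|_1+(1-\alpha)m\|\mathcal C(V)\|_1 .
\]
The Cauchy-Schwarz inequality gives $J(V)\ge\|V\|_1$.

\section{Optimality Conditions}\label{OPT}
Allow each group in (\ref{obj}) its own nondecreasing $C^1$ function $\rho_g$, the same for a group and its transpose. Let $\hat\Omega$ be a local minimizer and put $\lambda_g=\rho_g'(\|\hat\Omega_g\|_F)$. The convex function $\mathcal L(\Omega)+\sum_g w_g\lambda_g\|\Omega_g\|_F$ has the same directional derivatives at $\hat\Omega$ as the objective, so $\hat\Omega$ minimizes it. Hence
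\begin{equation}\label{kkt}
 \hat\Omega^{-1}-\hat\Sigma=X:=\sum_g w_g\lambda_g Z^g,\qquad
 \|Z^g\|_F\le1,\qquad \langle Z^g,\hat\Omega\rangle=\|\hat\Omega_g\|_F ,
\end{equation}
with $Z^g$ supported on $g$. Symmetry of $\Omega$ adds no multiplier, because a subgradient can be averaged with its transpose. When every $\rho_g=\rho$, (\ref{kkt}) is the definition of a stationary point in \cite{Tugnait}.

Given any $\hat\Omega\succ0$, set
\[
 \Delta=\hat\Omega-\Omega^*,\qquad E=\hat\Omega^{-1}-\Sigma^*,\qquad
 \mathcal HV=\Sigma^*V\hat\Omega^{-1}=\Sigma^*V\Sigma^*+\Sigma^*VE .
\]
Multiplying out gives the resolvent identity
\begin{equation}\label{res}
 \mathcal H\Delta=-E .
\end{equation}
The linear map $\mathcal H$ is positive definite on all $mp\times mp$ matrices, symmetric or not:
\begin{equation}\label{pd}
 \langle V,\mathcal HV\rangle=\|(\Sigma^*)^{1/2}V\hat\Omega^{-1/2}\|_F^2
 \ge\frac{\phi_{\min}(\Sigma^*)}{\|\hat\Omega\|}\,\|V\|_F^2 .
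\end{equation}

\section{Theoretical Analysis}\label{TA}
Fix $\tau>2$. With $\sigma=\max_i\Sigma^*_{ii}$, we use the constants $N_1$ and $C_0$ of \cite{Tugnait}, and write $\delta$ for the noise level:
\[
 N_1=2\ln(4m^2p^\tau),\qquad C_0=40\sigma\sqrt{N_1/\ln p},\qquad \delta=C_0\sqrt{\ln(p)/n}.
\]

\subsection{Analysis without Irrepresentability Conditions}
Let $0<\beta\le\phi_{\min}(\Sigma^*)$ and $s>0$, and define
\[
 R=\frac{8(m+1)C_0}{\beta^2},\qquad r_n=\sqrt{\frac{(mp+m^2s)\ln p}{n}},\qquad
 \lambda_u=\frac{(m+1)C_0r_n}{m\sqrt s}\ \ge\ 2\delta .
\]
Let $k_0$ count the nonzero off-diagonal entries of $\Omega^*$ that lie in its diagonal blocks. For lasso and log-sum we will assume
\begin{equation}\label{count}
 \alpha\lambda\sqrt{k_0}\le5(m+1)C_0r_n .
\end{equation}

{\it Theorem 1 (Local Consistency)}. Suppose that $n>N_1$, $Rr_n\le0.1/\beta$, and one of the following holds.
\begin{itemize}
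\item[(i)] The penalty is lasso, $2\delta\le\lambda\le\lambda_u$, and (\ref{count}) holds.
\item[(ii)] The penalty is SCAD, $\lambda\ge\max(Rr_n,2\delta)$, and every nonzero entry of $\Omega^*$ has modulus at least $(a+1)\lambda$.
\item[(iii)] The penalty is log-sum, $2\delta\le\lambda\le\lambda_u$, $Rr_n\le\epsilon$, and (\ref{count}) holds.
\end{itemize}
Then, with probability greater than $1-p^{2-\tau}$, some local minimizer $\hat\Omega$ of $\bar{\mathcal L}$ satisfies $\|\hat\Omega-\Omega^*\|_F\le Rr_n$. In case (i) it is the global minimizer. $\quad\bullet$

The proof is in Appendix \ref{appA}.

{\it Remark 1}. We have written out the inequalities that the thresholds $N_2,N_3,N_4$ of \cite[Theorem 1]{Tugnait} encode. The hypotheses otherwise differ from the printed ones in two places.

First, the proof in \cite{Tugnait} bounds the number of all nonzero off-diagonal entries of $\Omega^*$ by $m^2s$, although the theorem does not list this as an assumption. Under that bound, (\ref{count}) follows from $\lambda\le\lambda_u$. Condition (\ref{count}) is also automatic if $m=1$, $\alpha=0$, or $\lambda\le10\delta$.

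Second, the SCAD parameter is printed as $\min(Rr_n,\lambda_u)$, whereas the proof there uses $\max(Rr_n,\lambda_u)$. Case (ii) includes the latter. Appendix \ref{appC} shows that the conclusion can fail without (\ref{count}), and that it can fail with the minimum. $\quad\Box$

\subsection{Analysis With Irrepresentability Conditions}
Let $\Gamma^*$ be the matrix of the map $V\mapsto\Sigma^*V\Sigma^*$ when $V$ is vectorized block by block. This is the Tracy-Singh product $\Sigma^*\boxtimes\Sigma^*$ of \cite{Tugnait}. It is positive definite, and each of its $m^2\times m^2$ blocks is a Kronecker product of two blocks of $\Sigma^*$. With subscripts on $\Gamma^*$ selecting block rows and columns, put
\[
 \kappa_\Gamma=\|\mathcal C((\Gamma^*_{S,S})^{-1})\|_{1,\infty},\qquad
 \kappa_\Sigma=\|\mathcal C(\Sigma^*)\|_{1,\infty},\qquad
 A=\Gamma^*_{S^c,S}(\Gamma^*_{S,S})^{-1}.
\]
The two irrepresentability conditions of \cite{Tugnait} say that, for some $\gamma\in(0,1]$,
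\begin{equation}\label{irr}
 \|\mathcal C(A)\|_{1,\infty}\le1-\gamma,\qquad \|A\|_{1,\infty}\le1-\gamma .
\end{equation}
Define
\[
 \eta=m(1+4/\gamma)\delta,\qquad
 N_0=4d^2\kappa_\Gamma^2\kappa_\Sigma^2m^4(1+4/\gamma)^4C_0^2\ln p .
\]

{\it Theorem 2 (Graph Recovery)}. Assume (\ref{rho}) and (\ref{irr}), and let $\lambda=4\delta/\gamma$ and $n>\max(N_0,N_1)$. With probability greater than $1-p^{2-\tau}$, $\bar{\mathcal L}$ has a local minimizer $\hat\Omega$, which is in particular a stationary point, such that
\begin{itemize}
\item[(i)] $\|\mathcal C(\hat\Omega-\Omega^*)\|_\infty\le2\kappa_\Gamma\eta=2\kappa_\Gamma(1+4/\gamma)mC_0\sqrt{\ln(p)/n}$;
\item[(ii)] $\hat\Omega_{S^c}=0$;
\item[(iii)] $\|\mathcal C(\hat\Omega-\Omega^*)\|_F\le\sqrt{s+p}\,\|\mathcal C(\hat\Omega-\Omega^*)\|_\infty$;
\item[(iv)] if $\min_{(k,\ell)\in S}\|(\Omega^*)^{(k\ell)}\|_F\ge4\kappa_\Gamma\eta$, then the nonzero off-diagonal blocks of $\hat\Omega$ are exactly those in $\mathcal E^*$. $\quad\bullet$
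\end{itemize}

The proof is in Appendix \ref{appB}.

{\it Remark 2}. Theorem 2 contains \cite[Theorem 4]{Tugnait}. That theorem has the same $\lambda$, probability and conclusions (i)--(iv), for a stationary point. It assumes $n>\max(N_1,N_5,N_6,N_7)$, where
\[
 N_6=36d^2\kappa_\Gamma^4\kappa_\Sigma^6m^2(1+4/\gamma)^4C_0^2\ln p .
\]
A diagonal block of $(\Gamma^*_{S,S})^{-1}\Gamma^*_{S,S}$ is the $m^2\times m^2$ identity, whose Frobenius norm is $m$. Every block of $\Gamma^*$ has Frobenius norm at most $\kappa_\Sigma^2$. Hence $m\le\kappa_\Gamma\kappa_\Sigma^2$, and
\[
 \frac{N_0}{N_6}=\frac{m^2}{9\kappa_\Gamma^2\kappa_\Sigma^4}\le\frac19 .
\]
The thresholds $N_5$ and $N_7$ are therefore not needed. $\quad\Box$

\section{Conclusions}
Both basic guarantees for sparse-group estimation of multi-attribute graphs follow from the identity $\mathcal H\Delta=-E$ and the positivity of $\mathcal H$. Testing against $\Delta$ gives the Frobenius bound. Testing against the difference between $\Delta$ and the solution of the same linear equation on $S$ gives the blockwise bound and graph recovery. The latter argument uses only (\ref{rho}) about the penalty and only $\|W\|_\infty\le\delta$ about the data.

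\appendices
\section{Lemma 1 and Proof of Theorem 1}\label{appA}
The following bound is standard (cf.\ \cite[Lemma 1]{Ravikumar}). It is the only probabilistic input to the two theorems.

{\it Lemma 1}. If $n>N_1$, then $\|W\|_\infty\le\delta$ with probability greater than $1-p^{2-\tau}$. $\quad\bullet$

{\it Proof}. Since $4x_ix_j=(x_i+x_j)^2-(x_i-x_j)^2$, we have $4W_{ij}=v_+\xi_+-v_-\xi_-$. Here $v_\pm={\rm var}(x_i\pm x_j)$, so $v_++v_-\le4\sigma$, and each $\xi_\pm$ has the law of $\chi^2_n/n-1$. A term with zero variance is dropped. By \cite[Lemma 1]{Laurent}, such a variable satisfies
\[
 \Pr\big(|\xi|\ge2\sqrt{y/n}+2y/n\big)\le2e^{-y},\qquad y>0 .
\]
Take $y=N_1<n$. A union bound gives $\|W\|_\infty\le4\sigma\sqrt{N_1/n}\le\delta$, except with probability at most $4m^2p^2e^{-N_1}<p^{2-\tau}$. $\quad\blacksquare$

{\it Proof of Theorem 1}. Work on the event of Lemma 1. Let $\hat\Omega$ minimize $\bar{\mathcal L}$ over $\{\Omega\succ0:\|\Omega-\Omega^*\|_F\le Rr_n\}$. It exists because the set is bounded and $\bar{\mathcal L}\to\infty$ as $\Omega$ approaches a singular matrix. It suffices to prove $\|\Delta\|_F<Rr_n$. Then $\hat\Omega$ is a local minimizer, and for the lasso it is global by convexity.

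The left derivative of $t\mapsto\bar{\mathcal L}(\Omega^*+t\Delta)$ at $t=1$ is at most zero. By (\ref{res}), $\nabla\mathcal L(\hat\Omega)=W+\mathcal H\Delta$, so
\begin{equation}\label{radial}
 \langle\Delta,\mathcal H\Delta\rangle+\langle W,\Delta_S\rangle+\langle W,\Delta_{S^c}\rangle+\sum_g w_gh_g\le0 ,
\end{equation}
where $h_g$ is the left derivative of $\rho(\|\Omega^*_g+t\Delta_g\|_F)$ at $t=1$. We bound the terms from below.
\begin{itemize}
\item Since $\|\hat\Omega\|\le1/\beta+Rr_n\le1.1/\beta$, (\ref{pd}) gives $\langle\Delta,\mathcal H\Delta\rangle\ge\beta^2\|\Delta\|_F^2/1.1$.
\item By Cauchy-Schwarz, $|\langle W,\Delta_S\rangle|\le\delta m\sqrt{s+p}\,\|\Delta\|_F\le(m+1)C_0r_n\|\Delta\|_F$.
\item In all three cases $\rho'\ge\lambda/2\ge\delta$ on $[0,Rr_n]$. So if $\Omega^*_g=0$, then $h_g=\rho'(\|\Delta_g\|_F)\|\Delta_g\|_F\ge\delta\|\Delta_g\|_F$. These groups include all those in $S^c$. Together they contribute at least $\delta J(\Delta_{S^c})\ge|\langle W,\Delta_{S^c}\rangle|$.
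\item Let $\Omega^*_g\ne0$. For SCAD, $\|\hat\Omega_g\|_F\ge(a+1)\lambda-Rr_n\ge a\lambda$, so $h_g=0$. Otherwise use $h_g\ge-\lambda\|\Delta_g\|_F$. These groups consist of $k_0$ entries in diagonal blocks, at most $m^2s$ other entries, and at most $s$ blocks. By Cauchy-Schwarz, (\ref{count}) and $\lambda\le\lambda_u$, they contribute at least
\[
 -\lambda\big(\alpha\sqrt{k_0}+m\sqrt s\,\big)\|\Delta\|_F\ge-6(m+1)C_0r_n\|\Delta\|_F .
\]
\end{itemize}
Thus (\ref{radial}) yields $\|\Delta\|_F\le7.7(m+1)C_0r_n/\beta^2<Rr_n$. $\quad\blacksquare$

\section{Lemma 2 and Proof of Theorem 2}\label{appB}
To treat entries and blocks together we use the norm
\[
 \|V\|_\diamond=\min\big\{\max(\|Z\|_\infty,\|Y\|_b)\ :\ V=\alpha Z+(1-\alpha)mY\big\}.
\]
For any $V$ there are unique matrices $\mathcal GV$ supported on $S$ and $\mathcal AV$ supported on $S^c$ with
\begin{equation}\label{GA}
 \Sigma^*(\mathcal GV)\Sigma^*=V_S+\mathcal AV .
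\end{equation}
In vectorized form they are $(\Gamma^*_{S,S})^{-1}$ and $A$ applied to $V_S$. By uniqueness, $\mathcal GV$ is symmetric when $V$ is.

{\it Lemma 2}. Assume (\ref{irr}). For all $B$ and $V$, and all $D$ supported on $S$:
\begin{itemize}
\item[(a)] $\|V\|_b/m\le\|V\|_\diamond\le\|V\|_\infty\le\|V\|_b$ and $|\langle B,V\rangle|\le J(B)\|V\|_\diamond$.
\item[(b)] $\|\mathcal GV\|_b\le\kappa_\Gamma\|V\|_b$ and $\|\mathcal AV\|_\diamond\le(1-\gamma)\|V\|_\diamond$.
\item[(c)] $\|\Sigma^*DV\|_b\le\kappa_\Sigma d\|D\|_b\|V\|_b$. If $D$ is symmetric, $\|\Sigma^*\|\|D\|\le\kappa_\Sigma d\|D\|_b$. $\quad\bullet$
\end{itemize}

{\it Proof}. (a) We have $\|Z\|_\infty\le\|Z\|_b\le m\|Z\|_\infty$ for every $Z$. This gives the first and third inequalities, and the choice $Z=V$, $Y=V/m$ gives the second. The last is H\"older's inequality applied to $Z$ and to $Y$.

(b) The triangle inequality along a block row gives the first bound. In the same way, (\ref{irr}) gives $\|\mathcal AY\|_b\le(1-\gamma)\|Y\|_b$ and $\|\mathcal AZ\|_\infty\le(1-\gamma)\|Z\|_\infty$. Apply these to an optimal decomposition of $V$.

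(c) Each block of $DV$ is a sum of at most $d$ products, so $\|DV\|_b\le d\|D\|_b\|V\|_b$. Left multiplication by $\Sigma^*$ costs a factor $\kappa_\Sigma$. Finally, a symmetric $Q$ satisfies $\|Q\|\le\|\mathcal C(Q)\|_{1,\infty}$: read its eigenvalue equation in the block where the eigenvector has the largest norm. Apply this to $\Sigma^*$ and to $D$. $\quad\blacksquare$

{\it Proof of Theorem 2}. Work on the event $\|W\|_\infty\le\delta$ of Lemma 1. Note that $\eta=m(\delta+\lambda)$ and $2\delta=\gamma\lambda/2$. The condition $n>N_0$ gives
\begin{equation}\label{small}
 2\kappa_\Gamma\kappa_\Sigma d\,\eta^2\le\delta,\qquad\text{and hence}\qquad
 \kappa_\Gamma\kappa_\Sigma d\,\eta\le\tfrac12 .
\end{equation}
Put $\theta=1-\gamma^2/2\in[\frac12,1)$. On the whole cone $\Omega\succ0$, consider
\[
 F(\Omega)=\mathcal L(\Omega)+P(\Omega_S)+\theta\lambda J(\Omega_{S^c}).
\]

{\it Step 1: $F$ has a minimizer}. Let $M=\Sigma^*+\Sigma^*(\mathcal GW)\Sigma^*$. By Lemma 2 and (\ref{small}), $\|\Sigma^*\|\|\mathcal GW\|\le\kappa_\Sigma d\kappa_\Gamma m\delta\le\frac12$, so $M\succ0$. By (\ref{GA}), $\hat\Sigma-M=W_{S^c}-\mathcal AW$. This matrix is supported on $S^c$ and has $\diamond$-norm at most $2\delta\le\theta\lambda$. Since $P\ge0$, Lemma 2(a) gives
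\[
 F(\Omega)\ge-\ln\det\Omega+\langle M,\Omega\rangle .
\]
The right side tends to infinity when an eigenvalue of $\Omega$ tends to $0$ or to $\infty$. So $F$ attains its minimum at some $\hat\Omega\succ0$.

Define $\Delta$, $E$ and $\mathcal H$ as in Sec.~\ref{OPT}, and put $B=\hat\Omega_{S^c}$. Equation (\ref{kkt}) holds with $\lambda_g\in[0,\lambda]$ inside $S$ and $\lambda_g=\theta\lambda$ inside $S^c$. Therefore
\begin{equation}\label{EX}
 E=W+X,\qquad \|X\|_\diamond\le\lambda,\qquad \langle B,X\rangle=\theta\lambda J(B).
\end{equation}
In particular, $\|E\|_b\le m(\delta+\lambda)=\eta$.

{\it Step 2: Solve the linear equation (\ref{res}) on $S$}. By (\ref{pd}), $V\mapsto(\mathcal HV)_S$ is injective, hence bijective, on the matrices supported on $S$. Let $D$ be the matrix supported on $S$ with $(\mathcal HD)_S=-E_S$. We do not assume that $D$ is symmetric. With $T=\Sigma^*DE$ we have $\mathcal HD=\Sigma^*D\Sigma^*+T$, so
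\begin{equation}\label{D}
 D=-\mathcal G(E+T).
\end{equation}
Lemma 2 gives $\|T\|_b\le\kappa_\Sigma d\eta\|D\|_b$, and then, by (\ref{small}),
\[
 \|D\|_b\le\kappa_\Gamma(\eta+\|T\|_b)\le\kappa_\Gamma\eta+\tfrac12\|D\|_b .
\]
Consequently
\begin{equation}\label{DT}
 \|D\|_b\le2\kappa_\Gamma\eta,\qquad \|T\|_b\le2\kappa_\Gamma\kappa_\Sigma d\eta^2\le\delta .
\end{equation}

{\it Step 3: $\Delta=D$}. Let $U=\Delta-D$, so that $U_{S^c}=B$. By (\ref{res}), (\ref{D}) and (\ref{GA}),
\[
 \mathcal HU=-(E+T)-\Sigma^*D\Sigma^*=\mathcal A(E+T)-(E+T)_{S^c},
\]
which is supported on $S^c$. Moreover $E+T=X+(W+T)$, and $\|W+T\|_\diamond\le2\delta=\gamma\lambda/2$. Lemma 2 and (\ref{EX}) now give
\begin{align*}
 \langle U,\mathcal HU\rangle
 &=\langle B,\mathcal A(E+T)\rangle-\langle B,W+T\rangle-\langle B,X\rangle\\
 &\le\lambda J(B)\Big[(1-\gamma)\Big(1+\frac\gamma2\Big)+\frac\gamma2-\theta\Big]=0 .
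\end{align*}
By (\ref{pd}), $U=0$.

{\it Step 4: Conclusion}. Since $\Delta=D$ is supported on $S$ and obeys (\ref{DT}), parts (i) and (ii) hold. Part (iii) follows from $|S|\le s+p$. Under the hypothesis of (iv), each block of $\hat\Omega$ in $S$ has norm at least $2\kappa_\Gamma\eta>0$, which with (ii) proves (iv).

It remains to pass from $F$ to $\bar{\mathcal L}$. Since $\rho'(0)=\lambda>\theta\lambda$, we have $\rho(t)\ge\theta\lambda t$ for all small $t\ge0$. As $\hat\Omega_{S^c}=0$, every $\Omega$ near $\hat\Omega$ satisfies $P(\Omega_{S^c})\ge\theta\lambda J(\Omega_{S^c})$, and so
\[
 \bar{\mathcal L}(\Omega)\ge F(\Omega)\ge F(\hat\Omega)=\bar{\mathcal L}(\hat\Omega).
\]
Thus $\hat\Omega$ is a local minimizer of $\bar{\mathcal L}$, and it is stationary by Sec.~\ref{OPT}. $\quad\blacksquare$

\section{Examples for Remark 1}\label{appC}
These examples are not used in the proofs above. In both, $s=1$, $\tau=3$, $\alpha=1$, the dimension $p$ is large and fixed, and $n\to\infty$. The sample size conditions of \cite[Theorem 1]{Tugnait} then hold eventually. Suppose that a local minimizer has $\|\Delta\|_F\le Rr_n$. By (\ref{kkt}) and (\ref{res}),
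\begin{equation}\label{nec}
 \|W+X\|_F\le\|\Sigma^*\|\,\|\hat\Omega^{-1}\|\,Rr_n .
\end{equation}

{\it Lasso without (\ref{count})}. Let $m=2$ and $\beta=1/3$, and let $\Omega^*$ be block diagonal with blocks $\left[\begin{smallmatrix}2&1\\1&2\end{smallmatrix}\right]$. Take $\lambda=\lambda_u$, so that $Rr_n=144\lambda$. Once $Rr_n\le0.3$, the right side of (\ref{nec}) is at most $288\lambda$. The $2p$ entries of $\Omega^*$ equal to $1$ stay nonzero in $\hat\Omega$, so $|X_{ij}|=\lambda\ge2\delta$ at those positions. On the event of Lemma 1, the left side of (\ref{nec}) is therefore at least $\lambda\sqrt{p/2}$. This is a contradiction for $p>2\cdot288^2$.

{\it SCAD with $\lambda=\min(Rr_n,\lambda_u)$}. Let $m=1$, $\Sigma^*=pI$ and $\beta=p$. Then $\|X\|_F\le pRr_n$, and $\|\hat\Omega^{-1}\|\le2p$ once $Rr_n\le0.1/p$. So (\ref{nec}) forces $\|W\|_F\le3p^2Rr_n=48C_0r_n$, that is,
\[
 n\|W\|_F^2/p^2\le1920^2(p+1)N_1=O(p\ln p).
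\]
By the central limit theorem, the left side converges in law to $2\chi^2_{p(p+1)/2}$, which concentrates near $p(p+1)$. For large $p$, the limiting probability of the displayed inequality is arbitrarily small.

\begin{thebibliography}{99}
\bibitem{Kolar} M. Kolar, H. Liu and E. P. Xing, ``Graph estimation from multi-attribute data,'' \emph{J. Mach. Learn. Res.}, vol. 15, pp. 1713--1750, 2014.
\bibitem{Tugnait} J. K. Tugnait, ``Multi-attribute graph estimation with sparse-group non-convex penalties,'' arXiv:2505.11984, 2025.
\bibitem{Candes} E. J. Cand\`es, M. B. Wakin and S. P. Boyd, ``Enhancing sparsity by reweighted $\ell_1$ minimization,'' \emph{J. Fourier Anal. Appl.}, vol. 14, pp. 877--905, 2008.
\bibitem{FanLi} J. Fan and R. Li, ``Variable selection via nonconcave penalized likelihood and its oracle properties,'' \emph{J. Amer. Statist. Assoc.}, vol. 96, pp. 1348--1360, 2001.
\bibitem{Wainwright} M. J. Wainwright, ``Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso),'' \emph{IEEE Trans. Inf. Theory}, vol. 55, pp. 2183--2202, 2009.
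\bibitem{Ravikumar} P. Ravikumar, M. J. Wainwright, G. Raskutti and B. Yu, ``High-dimensional covariance estimation by minimizing $\ell_1$-penalized log-determinant divergence,'' \emph{Electron. J. Statist.}, vol. 5, pp. 935--980, 2011.
\bibitem{Graczyk} P. Graczyk, B. Ko{\l}odziejek, H. Nakashima and M. Wilczy\'nski, ``From graphical lasso to atomic norms: High-dimensional pattern recovery,'' arXiv:2506.13353, 2025.
\bibitem{Peng} C. Peng and X. Shen, ``Robust latent variable graphical models: Exact recovery and fundamental limits,'' arXiv:2610.27010, 2026.
\bibitem{Loh17} P.-L. Loh and M. J. Wainwright, ``Support recovery without incoherence: A case for nonconvex regularization,'' \emph{Ann. Statist.}, vol. 45, pp. 2455--2482, 2017.
\bibitem{Rothman} A. J. Rothman, P. J. Bickel, E. Levina and J. Zhu, ``Sparse permutation invariant covariance estimation,'' \emph{Electron. J. Statist.}, vol. 2, pp. 494--515, 2008.
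\bibitem{Lam} C. Lam and J. Fan, ``Sparsistency and rates of convergence in large covariance matrix estimation,'' \emph{Ann. Statist.}, vol. 37, pp. 4254--4278, 2009.
\bibitem{Tugnait26} J. K. Tugnait, ``Conditional independence graph learning from dependent data via time-delay embedding,'' arXiv:2611.34616, 2026.
\bibitem{Banerjee} O. Banerjee, L. El Ghaoui and A. d'Aspremont, ``Model selection through sparse maximum likelihood estimation for multivariate Gaussian or binary data,'' \emph{J. Mach. Learn. Res.}, vol. 9, pp. 485--516, 2008.
\bibitem{Buhlmann} P. B\"uhlmann and S. van de Geer, \emph{Statistics for High-Dimensional Data}. Springer, 2011.
\bibitem{Zou} H. Zou and R. Li, ``One-step sparse estimates in nonconcave penalized likelihood models,'' \emph{Ann. Statist.}, vol. 36, pp. 1509--1533, 2008.
\bibitem{Loh15} P.-L. Loh and M. J. Wainwright, ``Regularized M-estimators with nonconvexity: Statistical and algorithmic theory for local optima,'' \emph{J. Mach. Learn. Res.}, vol. 16, pp. 559--616, 2015.
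\bibitem{Laurent} B. Laurent and P. Massart, ``Adaptive estimation of a quadratic functional by model selection,'' \emph{Ann. Statist.}, vol. 28, pp. 1302--1338, 2000.
\end{thebibliography}

\end{document}
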